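\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\safe}{\mathsf{Safe}}
\newcommand{\good}{\mathsf{Good}}
\newcommand{\stay}{\mathsf{Stay}}
\newcommand{\new}{\mathit{new}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limit-Sure Control of Open Interval Markov Decision Processes with Fixed Unknown Probabilities Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit-Sure Control of Open Interval MDPs}
\institute{}
\maketitle

\begin{abstract}
An interval Markov decision process gives an interval for each transition probability. When the intervals express ignorance about a fixed system, the probabilities are chosen once and hidden from the controller, which can learn about them as it runs. We study the limit-sure problem for this semantics: can randomised, history-dependent controllers meet an $\omega$-regular specification with probability arbitrarily close to $1$, uniformly over all admissible probabilities? We prove that the problem is decidable for finite models whose intervals have rational endpoints and are open, half-open or closed. Decidability was known for finite families of candidate models, but an interval model can fail to be limit-sure winning even though all its finite subfamilies are. The proof tracks the orders of magnitude of vanishing probabilities and ends in the theory of real closed valued fields; we give no complexity bound. We also prove that it is undecidable whether the optimal guaranteed probability exceeds $\frac12$.
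\end{abstract}

\section{Introduction}\label{sec:intro}

Interval models describe probabilistic systems whose transition probabilities are known only approximately \cite{JL91,GLD00}. They have two standard readings \cite{SVA06}. In the \emph{uncertain Markov chain} (UMC) semantics the probabilities are chosen once. In the other, usually called the IMDP semantics, an adversary chooses them again at every step.

Sproston \cite{Spr18} solved qualitative reachability under both readings for interval Markov chains with open intervals. He showed that probabilities which approach $0$ without reaching it need a treatment of their own, and he proposed $\omega$-regular properties and interval Markov decision processes (interval MDPs) as next steps.

We take both steps for the UMC semantics, which is the appropriate one when the intervals are confidence bounds for a fixed system. The problem is then not a stochastic game of perfect information, because the controller can learn. We call the best probability of satisfaction that it can guarantee the \emph{value}, and we ask whether the value is $1$.

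\begin{example}\label{ex:intro}
Two coins show heads with unknown probabilities $p \in [0,1]$ and $p' \in I$. The controller may toss the first coin as often as it likes, and wins if it sees heads. At any time it may instead request a final test. The coins are then tossed in turn until one shows heads, and the controller wins if that is the second coin. All other plays are lost.

Let $I=[\frac12,1]$. Requesting the test after $N$ tosses loses with probability at most $2p(1-p)^N \le 2/N$, so the value is $1$. It would be $0$ if an adversary could change $p$ during the play.

Now let $I=(0,1]$. The same strategies show that every \emph{finite} set of pairs $(p,p')$ has value $1$. Consider, however, a controller that, on seeing only tails, never requests the test with probability $\beta$. It wins with probability $1-\beta$ if $p=0$. Its probability of winning tends to $\beta$ as $p \to 0$ with $p'=p^2$. The value is therefore at most $\frac12$.
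\end{example}

Our main result (Theorem~\ref{thm:main}) is that it is decidable whether the value is $1$. It holds for all finite interval MDPs with rational open, half-open or closed intervals and all deterministic parity automata, and hence for LTL. We also show that the restriction to a qualitative question is needed: it is undecidable whether the value exceeds $\frac12$ (Theorem~\ref{thm:undec}).

The main theorem has to deal with three difficulties. First, a controller that has sampled a distribution $2^z$ times without seeing some outcome knows only that the outcome has probability $O(2^{-z})$. Its knowledge is thus a vector of unbounded orders of magnitude, and the right decision can depend on linear inequalities between them. Second, sampling is itself risky, and one distribution may be safe to sample only after another has been sampled enough. Third, the controller may therefore have to alternate between two distributions, with each change passing through a third risky one. The number of changes can be comparable to an order of magnitude $z_1$, while each change costs $2^{-z_3}$. The resulting condition, that $z_1 2^{-z_3}$ be small, is not linear.

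We describe the controller's options by three kinds of \emph{move}, each defined by linear conditions. The moves are always sound. We prove that they are complete when any two orders of magnitude are either comparable or separated by more than every primitive recursive function. Linear conditions cannot detect such a separation, so this restricted completeness is enough.

Section~\ref{sec:model} defines the model, and Sections~\ref{sec:limit} and~\ref{sec:quant} present the two theorems. Proofs are given in the appendix.

{\sl Related work.}
Open intervals were studied for chains, without a controller, in \cite{CK15,Spr18}. LTL under the UMC semantics, also without a controller, is treated in \cite{BLW13}. Recent algorithms for $\omega$-regular objectives in interval and robust MDPs use the game semantics \cite{ACGKS25,ACGKMS26,BPSST26}.

The closest work concerns multiple-environment MDPs \cite{RS14,VJJ23,CDRS25,BR26}, in which the hidden model comes from a finite list. Chatterjee, Doyen, Raskin and Sankur \cite{CDRS25} proved that the limit-sure parity problem is PSPACE-complete for this model. Like them, we use induction on what has been observed, and learning inside end components. Their results also settle \emph{almost-sure} winning for intervals: finite memory suffices, so one environment per support is enough. Example~\ref{ex:intro} shows that limit-sure winning does not reduce to finite subfamilies in this way.

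Parameter-independent strategies for parametric MDPs have been studied under a prior \cite{ABCKS18} and in the memoryless case \cite{WJPK19}. An exact threshold problem is undecidable for non-rectangular discounted robust MDPs \cite[Theorem~35]{RMDP26}. Theorem~\ref{thm:undec} is a counterpart for independent intervals. With hidden states in place of hidden probabilities, the limit-sure problem is undecidable \cite{GO10}. Our use of orders of magnitude follows the theory of perturbed Markov chains \cite{FW84,SV03}, and our notion of separation is a variant of the skies of Puritz \cite{Pur72}.

\section{Open Interval Markov Decision Processes}\label{sec:model}

\subsubsection{Preliminaries.}
A \emph{strategy} for a finite MDP maps each finite history to a distribution over the enabled actions. A random mixture of strategies is equivalent to a strategy. An \emph{end component} is a non-empty set of state--action pairs that is closed under successors and induces a strongly connected graph. Under any strategy, the pairs used infinitely often almost surely form an end component \cite{deA97}.

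\subsubsection{Interval MDPs: syntax.}
An \emph{(open) interval MDP} has finite sets of states and actions, and an initial state. For every enabled state--action pair, called a \emph{row}, and every successor state, it gives a subinterval of $[0,1]$ with rational endpoints, each included or not. Let $R$ be the set of rows. An \emph{assignment} for a row is a distribution that respects its intervals. We assume that every state has a row and every row has an assignment.

\subsubsection{Interval MDPs: semantics.}
An \emph{instantiation} $\theta$ selects one assignment for each row, and so defines an MDP. A specification is a deterministic parity automaton that reads the sequence of states. A play is \emph{won} if the automaton accepts it. The value under the UMC semantics is
\[
\val \;=\; \sup_{\sigma}\,\inf_{\theta}\ \mathrm{Pr}^{\sigma}_{\theta}(\text{the play is won}).
\]

\subsubsection{Edge sets.}
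An \emph{edge} of row $r$ is a transition that has positive probability under some assignment. Let $E_r$ be the set of these edges. Following \cite{Spr18}, a set $Y\subseteq E_r$ is \emph{valid} if it is the support of an assignment. We call $Y$ \emph{limit-valid} if it is the support of a limit of assignments. Both properties can be decided by linear programming.

We work in the product with the automaton, which has state set $Q$ and initial state $q_0$. A state--action pair $\alpha$ of the product is a \emph{choice}. It has a source state, a row $r(\alpha)$, and a successor $\suc(\alpha,e)$ for each $e\in E_{r(\alpha)}$. Several choices can have the same row.

\subsubsection{Levels.}
To avoid long chains of constants we use the hyperreals ${}^*\Rset$ of a non-principal ultrapower over $\Nset$ (see \cite{Gol98}). We use transfer, countable saturation and overspill. In particular, an internal set of infinitesimals has an infinitesimal bound. Instantiations may now be hyperreal, and all strategies and stopping times are internal.

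For non-negative hyperreals, $a=O(b)$ means that $a/b$ is finite, $a=o(b)$ means that it is infinitesimal, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. A non-negative number is \emph{appreciable} if it is not infinitesimal.

Let $\Gamma$ be the additive group ${}^*\Rset$ modulo the finite hyperreals. It is an ordered real vector space, and we call its non-negative elements \emph{levels}. We fix a hyperinteger representative of each $v\in\Gamma$, using $0$ for $0$, and define $2^v$ accordingly. Every positive hyperreal is $\asymp 2^v$ for exactly one $v$. Products and sums of hyperreals correspond to sums and maxima in $\Gamma$.

For positive $u,v\in\Gamma$, write $u\ll v$ if $nu<v$ for all $n\in\Nset$. Write $u\lll v$ if, on representatives, $\varphi(u)<v$ for every primitive recursive $\varphi$. A finite-dimensional subspace $V$ has a basis $0<u_1\ll\dots\ll u_k$. For $0\le i\le k$, its \emph{gap $i$} consists of the positive $T$ with $u_i\ll T\ll u_{i+1}$, where a missing bound is ignored. The space is \emph{spread} if $u_1\lll\dots\lll u_k$, and a tuple is spread if its span is. Two tuples have the same \emph{type} if corresponding real linear combinations have the same sign.

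A subset of $\Gamma^n$ is \emph{semilinear} if it is a Boolean combination of homogeneous rational linear inequalities. It is a \emph{$\Sigma$-set} if it is a countable union of semilinear sets. Fixing some coordinates gives such sets \emph{with parameters}. A \emph{cut} is a subset of $\Gamma$ of one of the following forms, where $u>0$ and $n$ ranges over the positive integers:
\[
\Gamma,\quad \{y\le a\},\quad \{y<a\},\quad \{y \mid \exists n\,.\, y\le a+nu\},\quad \{y \mid \exists n\,.\, y\le a-u/n\}.
\]

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(a)] If $p$ and $p'$ have the same type, then for each tuple $y$ there is $y'$ such that $(p,y)$ and $(p',y')$ have the same type. If $p'$ is spread, then $(p',y')$ can be chosen spread.
\item[(b)] If countably many $\Sigma$-sets cover a semilinear set, all with the same parameters, then finitely many do. The $\Sigma$-sets are closed under countable union, finite intersection, and existential and universal quantification.
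\item[(c)] A non-empty, downward-closed $\Sigma$-subset of $\Gamma$ with parameters is a cut.
\item[(d)] Let $T_1\ll\dots\ll T_j$ lie in gaps of $V$, and let $(T_1,\dots,T_j)$ belong to a $\Sigma$-set $X$ with parameters in $V$. Merge the $T_i$ and the basis of $V$ into one increasing list. There is $n\in\Nset$ such that $X$ contains every positive replacement for the $T_i$ under which each entry of the list is at least $n$ times the previous one.
\end{enumerate}
\end{lemma}

Membership in a $\Sigma$-set depends only on the type of a tuple. By (a), it can therefore be checked on a spread tuple.

A relation is \emph{definable} if it is first-order definable in $(\Gamma,+,<,\ll)$. This structure is interpretable in the field ${}^*\Rset$ with its subring of finite elements. The theory of real closed fields with a proper convex subring is complete \cite{CD83} and recursively axiomatised. Hence \emph{the theory of $(\Gamma,+,<,\ll)$ is decidable}.

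\section{Limit-Sure Winning: UMC Semantics}\label{sec:limit}

\begin{theorem}\label{thm:main}
Given an open interval MDP and a deterministic parity automaton, it is decidable whether $\val=1$.
\end{theorem}

The proof constructs a formula that describes the states of knowledge from which the controller wins.

\subsubsection{Knowledge.}
A \emph{knowledge state} $(F,w,z)$ consists of a set $F$ of \emph{seen} edges, a level $w_e$ for each $e\in F$, and a level $z_r$ for each row. For $c,d\ge1$, let $\Theta_{c,d}(w,z)$ be the set of instantiations with
\[
2^{-w_e}/c\le\theta_e\le c\,2^{-w_e}\quad(e\in F),
\qquad
\theta_e\le d\,2^{-z_r}\quad(e\in E_r\setminus F).
\]
An instantiation is \emph{compatible} with $(F,w,z)$ if it lies in this set for some standard $c,d$. Let $\risk_c(q,F,w,z)$ be the infimum, over strategies from $q$, of the supremum over $\Theta_{c,c}(w,z)$ of the probability of losing, with $\sup\emptyset=0$. State $q$ is \emph{winning} for $(F,w,z)$ if $\risk_c(q,F,w,z)$ is infinitesimal for all standard $c$. By transfer, $\val=1$ if and only if $q_0$ is winning for $F=\emptyset$ and $z=0$.

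\subsubsection{The reference MDP.}
For each row, fix a standard assignment $\nu$ with support $E_r$. For each limit-valid $Y$, fix a standard limit $\mu^Y$ of assignments with support $Y$, taking an assignment if $Y$ is valid. For each $e\in E_r\setminus Y$, let $s_e$ be either $0$ or $2^{-v}$ for some level $v>0$. These data define a distribution
\begin{equation}\label{eq:canon}
\theta_e=s_e\ \ (e\notin Y),\qquad
\theta_e=\mu^Y_e+\lambda(\nu_e-\mu^Y_e)\ \ (e\in Y),\qquad
\lambda=\frac{\sum_{e\notin Y}s_e}{\sum_{e\notin Y}\nu_e},
\end{equation}
with $\lambda=0$ if $Y=E_r$. An instantiation is \emph{canonical} if all its assignments have this form. State $q$ is \emph{weakly winning} for a knowledge state if some strategy from $q$ loses with infinitesimal probability under every canonical compatible instantiation. By overspill, a winning state has $\risk_c\le1/c$ for some infinite $c$, and so it is weakly winning.

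Fix $F$ and $w$. Row $r$ is \emph{forced} if $Y=\{e\in F\cap E_r\mid w_e=0\}$ is not limit-valid. The \emph{reference MDP} models the play until an unseen edge occurs.
\begin{itemize}
\item An unforced row has the distribution (\ref{eq:canon}) for this $Y$, with $s_e=2^{-w_e}$ on the other seen edges and $s_e=0$ on unseen edges.
\item A forced row gives each seen edge probability $2^{-w_e}/(2|E_r|)$. With the remaining probability it leads to a sink called $\new$.
\end{itemize}

\begin{lemma}\label{lem:ref}
\begin{enumerate}
\item[(a)] The existence of a compatible instantiation is a computable semilinear condition on $(w,z)$. In a compatible instantiation, the unseen edges of a forced row $r$ have appreciable total probability, and so $z_r=0$.
\item[(b)] Suppose that $(F,w,x)$ has a compatible instantiation, and that $z\ge x$ is zero on forced rows. Then some canonical instantiation compatible with $(F,w,z)$ agrees with the reference MDP on every unforced row $r$ for which $F\cap E_r$ is valid.
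\item[(c)] Let $\theta$ be canonical and compatible with $(F,w,z)$, and let $n\in\Nset$. There is a standard $\eta>0$ with the following property. Every history that contains only seen edges, and uses each row $r$ at most $n2^{z_r}$ times, is at least $\eta$ times as likely under $\theta$ as in the reference MDP.
\end{enumerate}
\end{lemma}

\subsubsection{Arenas.}
An \emph{arena} consists of a set $A\subseteq Q$, a set of choices of the reference MDP with sources in $A$, and possibly some \emph{stop choices}. A stop choice has no row and leads directly to a sink. The \emph{exits} are these sinks, the sink $\new$, and the states outside $A$. A play of the arena ends at an exit, and a strategy may also halt at any time.

An arena comes with predicates $\safe(\alpha,z)$ for choices and $\good(o,z)$ for exits, where $z$ is a vector of levels indexed by $R$. They may depend on a parameter tuple $p$ that includes $w$. The exit $\new$ is always good. Writing $\one_G$ for the indicator vector of $G\subseteq R$, we require the following.
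\begin{description}
\item[(A1)] Both predicates are definable $\Sigma$-sets in $(p,z)$. Raising any coordinate of $z$ preserves $\good(o,z)$. Raising any coordinate other than $r(\alpha)$ preserves $\safe(\alpha,z)$.
\item[(A2)] If $\safe(\alpha,z)$ and $G\subseteq R$, then there is a level $s>0$ such that $\safe(\alpha,z+t\one_G)$ for all $t\in[0,s]$.
\item[(A3)] If $\safe(\alpha,z)$ and $e\in E_{r(\alpha)}\setminus F$, then $\suc(\alpha,e)$ is winning for the knowledge state $(F\cup\{e\},(w,z_{r(\alpha)}),z)$, in which $e$ has level $z_{r(\alpha)}$.
\end{description}

Let $f$ be a non-negative hyperreal vector indexed by choices, and let $f(r)$ be its sum over the choices of row $r$. The \emph{mass} of a transition of $\alpha$ is $f(\alpha)$ times its probability. We call $f$ \emph{admissible at $z$} if:
\begin{itemize}
\item for each choice $\alpha$ that has a row, $f(\alpha)=O(2^{z_{r(\alpha)}})$, and $f(\alpha)=o(2^{z_{r(\alpha)}})$ unless $\safe(\alpha,z)$;
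\item the mass entering an exit $o$ is infinitesimal unless $\good(o,z)$.
\end{itemize}
Row $r$ is then \emph{tight} if $f(r)\asymp2^{z_r}$. By (A1), $f$ remains admissible at every $z'\ge z$. The rows that are tight at $z'$ are the rows tight at $z$ whose level is unchanged.

The \emph{flow} of a strategy whose expected duration is a hyperreal number gives the expected number of uses of each choice. A \emph{loop on $B\subseteq A$ at $z$} is an admissible vector with at least one tight row such that:
\begin{itemize}
\item it is supported on choices with sources in $B$, and the mass leaving $B$ is infinitesimal;
\item for every \emph{split} of $B$ into two non-empty parts, the masses crossing in the two directions are appreciable and within a finite factor of each other.
\end{itemize}
The loop has \emph{width at least $m$} if $2^m=O(M)$ for each such crossing mass $M$. For $a\in\Gamma^R$ and a positive integer $K$, it is \emph{$(a,K)$-wide} if it has width at least $|z_r-a_r|/K$ for every tight row $r$.

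\subsubsection{Moves.}
The following moves can be made from a pair $(q,y)$, where $q\in A$ and $y$ is a vector of levels.
\begin{description}
\item[Transfer.] Suppose that a strategy from $q$ has a flow that is admissible at $y$. If it halts at $q'\in A$ with appreciable probability, there is a move to $(q',y)$. If it reaches an exit with appreciable probability, there is a \emph{finishing} move.
\item[Ray.] Suppose that $q\in B$ and that, for all $t\in[0,s]$, the vector $2^tg$ is a loop on $B$ at $y+t\one_G$ whose set of tight rows is $G$. Then there is a move to $(q,y+s\one_G)$.
\item[Sweep.] Let $q\in B$, $y\le y^+$ and $r_0\in R$, and let $a_r\notin[y_r,y_r^+)$ for all $r$. Suppose that, for some $K$, every $z\in[y,y^+]$ with $z_{r_0}<y^+_{r_0}$ has an $(a,K)$-wide loop on $B$ whose tight rows all satisfy $z_r<y_r^+$. Then there is a move that stays at $q$ and raises $y_{r_0}$ to $y^+_{r_0}$.
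\end{description}
A move from $(q,y)$ to $(q',y')$ can also be made from $(q,y'')$ for any $y''\ge y$. It then leads to $(q',\max(y',y''))$. The arena is \emph{solvable at $x$} if, for every $q\in A$, some finite sequence of moves from $(q,x)$ ends in a finishing move.

Intuitively, a sweep stands for unboundedly many alternations between ways of sampling. Its width condition makes the costs of the alternations a geometric series.

A \emph{trap} consists of a non-empty set $C\subseteq A$ and a product $Z=\prod_rZ_r$ of cuts, such that no move from $C\times Z$ finishes or leaves $C\times Z$.

\begin{lemma}\label{lem:trap}
An arena is solvable at $x$ if and only if it has no trap with $x\in Z$. Solvability is upward closed in $x$, and it is a definable $\Sigma$-set in $(p,x)$. A formula for it can be computed from formulas for $\safe$ and $\good$.
\end{lemma}

\subsubsection{Soundness and completeness.}
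The next lemma turns moves into a single strategy that works for all instantiations consistent with the controller's knowledge.

\begin{lemma}\label{lem:sound}
Let an arena be solvable at $x$, let $q\in A$, and let $c\ge1$ and $\varepsilon>0$ be standard. There are a standard $c'$ and a strategy from $q$ with the following properties. Until an unseen edge occurs, the strategy plays in the arena, for a hyperfinitely bounded number of steps. For every $\theta\in\Theta_{c,c}(w,x)$, with probability at least $1-\varepsilon$, either
\begin{enumerate}
\item[(a)] an unseen edge occurs and the play is won; or
\item[(b)] no unseen edge occurs, and the strategy reaches an exit $o$ and names one of finitely many vectors $z$, with $\good(o,z)$ and $\theta\in\Theta_{c',c'}(w,z)$.
\end{enumerate}
\end{lemma}

To \emph{halt a strategy at the box $z$} is to halt it as soon as some row $r$ has been used $2^{z_r}$ times. Here any non-negative hyperinteger representatives of the $z_r$ are allowed. A strategy of the arena is \emph{cautious at $x$} if:
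\begin{itemize}
\item it reaches an exit except with infinitesimal probability;
\item whenever $z\ge x$ and $(p,x,z)$ is spread, halting it at the box $z$ gives a flow that is admissible at $z$.
\end{itemize}

\begin{lemma}\label{lem:complete}
If $(p,x)$ is spread and every state of $A$ has a strategy that is cautious at $x$, then the arena is solvable at $x$.
\end{lemma}

This lemma is the core of the argument. A cautious strategy must leave any trap, and so it must raise some level through a whole gap of the space spanned by the parameters. When that space is spread, the gap can be divided into very many pieces. Rarely used transitions then play no part in one of the pieces, and on that piece the expected counts of the strategy are wide loops. Lemma~\ref{lem:gamma}(d) stretches the piece into a sweep that leaves the trap.

\subsubsection{Computation of the winning knowledge states.}
We define a predicate $\Phi(F,A,w,x)$, for non-empty $A\subseteq Q$, by downward induction on $|F|$ and then on $|A|$. The set $A$ records the states visited since the last new edge was seen. First,
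\[
\safe(\alpha,z)\iff\bigwedge_{e\in E_{r(\alpha)}\setminus F}\Phi\bigl(F\cup\{e\},\{\suc(\alpha,e)\},(w,z_{r(\alpha)}),z\bigr).
\]

An end component $D$ of the reference MDP, on states of $Q$, is \emph{accepting} if its set of states satisfies the parity condition, or if it has a row $r$ for which $F\cap E_r$ is not valid. For a level $\Omega$, let $\mathcal{A}_D(\Omega)$ be the arena formed by $D$ together with a stop choice at each of its states. The stop choices lead to an exit that is good at $z$ exactly when $z_r\ge\Omega$ for all rows $r$ of $D$. Let $\stay(D,z)$ say that $\mathcal{A}_D(\Omega)$ is solvable at $z$ for every $\Omega$.

The \emph{main arena} has state set $A$ and all choices with sources in $A$. An exit $q'\in Q\setminus A$ is good at $z$ exactly when $\Phi(F,A\cup\{q'\},w,z)$. For each accepting $D$ inside $A$, every state of $D$ has a stop choice to an exit $o_D$, which is good at $z$ exactly when $\stay(D,z)$.

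Finally, $\Phi(F,A,w,x)$ holds if $(F,w,x)$ has no compatible instantiation or the main arena is solvable at $x$.

\begin{proposition}\label{prop:main}
\begin{enumerate}
\item[(a)] $\Phi(F,A,\cdot,\cdot)$ is a $\Sigma$-set, is upward closed in $x$, and is defined by a computable formula.
\item[(b)] If $\Phi(F,A,w,x)$, then all states of $A$ are winning for $(F,w,x)$.
\item[(c)] If $(w,x)$ is spread and all states of $A$ are weakly winning for $(F,w,x)$, then $\Phi(F,A,w,x)$.
\end{enumerate}
\end{proposition}

The zero tuple is spread. Hence $\val=1$ if and only if $\Phi$ holds for $F=\emptyset$, $A=\{q_0\}$ and $x=0$. This is a computable sentence of a decidable theory, and Theorem~\ref{thm:main} follows.

\section{Quantitative Thresholds: UMC Semantics}\label{sec:quant}

Theorem~\ref{thm:main} does not extend to quantitative synthesis, even when no probability can vanish.

\begin{theorem}\label{thm:undec}
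It is undecidable whether $\val>\frac12$. This holds even if every interval is a single point or $[\frac14,\frac34]$, and the automaton accepts by reaching a sink.
\end{theorem}

In the reduction, the hidden probabilities encode two configurations of a Turing machine, which are either equal or consecutive. The controller may learn one of the two, and must then guess which case holds. It can beat a random guess by a uniform margin exactly when the runs of the machine have bounded length.

\section{Conclusion}

For interval MDPs with fixed unknown probabilities, limit-sure $\omega$-regular control is decidable, whereas deciding whether the value exceeds $\frac12$ is not possible. The decision procedure is not intended to be efficient, and the complexity of the limit-sure problem is left open. Lemma~\ref{lem:ref} relies on the rows being independent and given by intervals. Under general constraints between probabilities, a precise estimate of one probability can reveal the order of magnitude of another, and our proof does not cover this case.

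\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:gamma}}

If $|y|$ is within a finite factor of a basis element $u_i$, then subtracting a suitable real multiple of $u_i$ leaves either $0$ or an element of absolute value $\ll u_i$. Repeating this, every $y$ can be written as $a$ or $a\pm T$, with $a\in V$ and $T$ in a gap of $V$. By induction on the dimension, this also gives the basis. The sign of a real combination of elements ordered by $\ll$ is the sign of its leading coefficient.

(a) Add the entries of $y$ one at a time. An entry $a\pm T$ is copied by choosing $T'$ in the corresponding gap. By countable saturation every gap is non-empty, and gap $i$ of a spread space contains some $T'$ with $u_i\lll T'\lll u_{i+1}$.

(b) Non-trivial ordered rational vector spaces have quantifier elimination. By countable saturation of ${}^*\Rset$, every position in the order of the rational span of a finite tuple is occupied by an element of $\Gamma$. So $\Gamma$ is $\omega$-saturated, which gives the first statement. Hence $\forall y\bigvee_nX_n$ is equivalent to $\bigvee_n\forall y\,(X_1\vee\dots\vee X_n)$. The other closure properties are immediate.

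(c) Let $V$ be spanned by the parameters. Unless the set is $\Gamma$, it is a union of open or closed half-lines with endpoints in $V$. Let $L$ be the downward closure of these endpoints in $V$. If $L$ has a maximum $a$, the set is $\{y\le a\}$ or $\{y<a\}$. Otherwise the set is the downward closure of $L$ in $\Gamma$.

In that case, consider the coefficients of $u_k$ in elements of $L$. If they are unbounded above, the sequence $nu_k$ is cofinal in $L$. If they have a supremum $\lambda$ that is not attained, then $\lambda u_k-u_k/n$ is cofinal. If $\lambda$ is attained, restrict to the elements with this coefficient and continue with $u_{k-1}$. Since $L$ has no maximum, one of the first two cases eventually occurs.

(d) The tuple lies in one semilinear subset of $X$, which is described by finitely many linear forms. For large $n$, each form keeps the sign of its leading coefficient.
\qed

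\subsection{Proofs from Section~\ref{sec:limit}}

\subsubsection{Proof of Lemma~\ref{lem:ref}.}
The values in (\ref{eq:canon}) sum to $1$. For $e\notin Y$, the interval of $e$ has left endpoint $0$ and contains $\nu_e>0$, so it contains all positive infinitesimals. For $e\in Y$ and $0<\lambda<1$, the value $\theta_e$ lies in its interval, because $\mu^Y_e$ lies in the closure and $\nu_e$ lies in the interval. Thus (\ref{eq:canon}) is an assignment if all $s_e$ are positive. It is also an assignment if its support is valid: the zero values are then permitted, and if $\lambda=0$ the distribution is the assignment $\mu^Y$.

(a) We claim that a compatible instantiation exists if and only if each row has a limit-valid $Y$ such that $Y\cap F=\{e\in F\cap E_r\mid w_e=0\}$, and such that $Y\subseteq F$ if $z_r>0$. For necessity, take the support of the standard part of the assignment. For sufficiency, use (\ref{eq:canon}) with $s_e=2^{-w_e}$ on seen edges and sufficiently small positive $s_e$ on unseen edges. In a forced row the support of the standard part cannot be contained in $F$, which gives the second statement.

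(b) Use the same construction. On unforced rows take the set $Y$ of the reference MDP, and put $s_e=0$ on unseen edges when $F\cap E_r$ is valid.

(c) A row with $z_r=0$ is used at most $n$ times, and its seen edges have probabilities within a finite factor of their reference values. If $z_r>0$, the row is unforced, and $\theta$ uses the same $Y$, and the same $s_e$ on seen edges, as the reference MDP. The two values of $\lambda$ differ by $O(2^{-z_r})$. Each use of the row therefore changes the likelihood by a factor of at least $1-O(2^{-z_r})$. The product of $n2^{z_r}$ such factors is appreciable.
\qed

\subsubsection{Two facts about circulations.}
A weighted digraph is a \emph{circulation} if the weights entering and leaving each node are equal. It is \emph{balanced} if, for some standard $\gamma\ge1$, the weight entering any set of nodes is at most $\gamma$ times the weight leaving it. The following facts are standard.

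\begin{lemma}\label{lem:balance}
Consider a strongly connected digraph with $n$ nodes and positive hyperreal weights, where $n$ is standard.
\begin{enumerate}
\item[(a)] If it is balanced with constant $\gamma$, it becomes a circulation when the edges leaving each node $v$ are multiplied by a suitable $\pi(v)\in[1,\gamma^n]$.
\item[(b)] Suppose that the weights $h$ form a circulation. Start the random walk that follows edges in proportion to $h$ at the source of an edge $e$. Up to its first traversal of $e$, it traverses an edge $e'$ at most $h(e')/h(e)$ times in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
The stationary distribution of the walk gives positive multipliers $\pi$. Order them as $\pi_1\ge\dots\ge\pi_n=1$. Conservation across the set of the first $i$ nodes gives $\pi_i\le\gamma\pi_{i+1}$, which proves (a).

For (b), the expected number of traversals of $e'$ between successive traversals of $e$ is $h(e')/h(e)$. Each such period visits the source of $e$, so the strong Markov property gives the bound.
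\qed
\end{proof}

A flow from $q$ defines a strongly connected circulation on the states that it visits and one extra node $*$. There is an edge of weight $1$ from $*$ to $q$, and the mass that halts or exits returns to $*$.

Conversely, suppose that a vector $f$ and some halting weights make this graph strongly connected and balanced. Consider the memoryless strategy that chooses and halts in proportion to these weights. By Lemma~\ref{lem:balance}(a), its flow and its halting probabilities are within a standard factor of the given weights. This remains true if the transition probabilities, apart from self-loops, are changed by a standard factor.

Similarly, every loop on $B$ is within a standard factor of a \emph{circulation on $B$}. By this we mean a vector on the choices with sources in $B$ whose masses form a circulation when the transitions leaving $B$ are treated as self-loops.

\subsubsection{Proof of Lemma~\ref{lem:trap}.}
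There are finitely many cases for the set of forced rows, for the support of a vector, and for the sets of safe choices and good exits. In each case, admissibility, tightness, balance and width are semilinear conditions on $w$, $z$ and the orders of magnitude of the entries. By the description of flows above and Lemma~\ref{lem:gamma}(b), the moves are $\Sigma$-relations. So are reachability by finitely many moves and solvability.

The moves are also effectively definable. For a sweep, Lemma~\ref{lem:gamma}(b) lets us replace $\exists K\forall z$ by $\forall z\exists K$, and the latter can be expressed with $\ll$. Cuts are uniformly definable from $a$ and $u$, so the existence of a trap is definable. Upward closure follows from the definition of moves. It remains to prove the characterisation by traps.

A trap with $x\in Z$ clearly excludes solvability. Conversely, suppose that no sequence of moves from $(q,x)$ finishes. Among the pairs reachable from $(q,x)$, choose $(q_1,x_1)$ for which the set $C$ of states reachable from it is minimal. Then every state of $C$ is reachable from every pair that is reachable from $(q_1,x_1)$.

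Let $Z$ be the downward closure of the vectors in these pairs. One can always return to $q_1$ and repeat any sequence of moves at a larger vector. Hence $Z$ is directed, and so it is the product of its projections. These are cuts by Lemma~\ref{lem:gamma}(c). Each element of $C\times Z$ lies below a reachable pair with the same state, so $(C,Z)$ is a trap, and $x\in Z$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:sound}.}
Fix $c$, and consider instantiations $\theta$ whose seen probabilities are within a factor $c$ of $2^{-w_e}$. Treat the unseen edges of unforced rows as self-loops, and direct those of forced rows to $\new$. The real play follows the resulting MDP until the first unseen edge occurs. Apart from self-loops, its probabilities are within a standard factor of the reference probabilities, and this factor does not depend on $\theta$. For forced rows this uses Lemma~\ref{lem:ref}(a) and the fact that the set of such $\theta$ is internal.

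\emph{Claim.} Consider a move from $(q,y)$, with target $(q',y')$ if it is not finishing. For all standard $d$ and $\varepsilon'>0$, there are a standard $d'$ and a strategy, hyperfinitely bounded as in the lemma, with the following property. For all $\theta\in\Theta_{c,d}(w,y)$, except with probability at most $\varepsilon'$, one of these outcomes occurs:
\begin{enumerate}
\item[(1)] an unseen edge occurs and the play is won;
\item[(2)] an exit that is good at $y$ is reached;
\item[(3)] the strategy halts at $q'$, and $\theta\in\Theta_{c,d'}(w,y')$;
\item[(4)] the strategy halts elsewhere in $A$.
\end{enumerate}
Outcome (4) has probability at most $1-\eta$, where the standard $\eta>0$ depends only on the move and on $c$.

The claim implies the lemma. Fix a finishing sequence of moves from $(q,x)$ for each $q\in A$, and execute the one for the current state. After outcome (4), start again from the current state and the vector $x$. Apart from the exceptional events, each attempt ends in (1) or (2) with at least some standard positive probability that does not depend on $\varepsilon'$. First choose a sufficient standard number of attempts, then choose $\varepsilon'$, and then choose the successive constants $d'$.

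\emph{Unseen edges.} In each case the strategy for the claim consists of steps $i=0,\dots,L-1$. Step $i$ has a predetermined hyperinteger vector $z^i$, and its expected counts are at most a uniform standard multiple of a vector $h_i$.

Put $c'=\max(c,d')$. Let $\rho(\alpha,z)$ be the largest value of $\risk_{c'}$ among the states and knowledge states listed in (A3), or $0$ if there are none. This is an internal function of the hyperinteger vector $z$, and it is infinitesimal when $\safe(\alpha,z)$. If an unseen edge occurs in step $i$, we continue with a strategy that attains the corresponding risk at $z^i$ up to a fixed infinitesimal.

We shall find a standard $\gamma$, independent of $d'$, such that for all rows $r$, choices $\alpha$ of row $r$, and hyperreals $j$,
\begin{equation}\label{eq:sums}
\sum_{i:\,z^i_r\le j}h_i(r)\le\gamma2^j,
\qquad
\sum_{i:\,z^i_r\le j}h_i(\alpha)\rho(\alpha,z^i)=o(2^j).
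\end{equation}
Consider the steps for which $\theta\in\Theta_{c,d'}(w,z^i)$, and an unseen edge $e$ of row $r$ with $\theta_e>0$. By the first bound, the probability that $e$ occurs in a step with $\theta_e<2^{-z^i_r}/d'$ is at most a constant, independent of $d'$, divided by $d'$. In the other steps, $\theta$ belongs to the set over which the risk is taken. By the second bound with $2^j=d'/\theta_e$, these steps contribute an infinitesimal probability of losing. So a large standard $d'$ makes both contributions small.

\emph{Transfers.} Use a single step with $z^0=y$, and play the memoryless strategy described after Lemma~\ref{lem:balance}. Admissibility gives (\ref{eq:sums}) and shows that exits which are not good have infinitesimal probability. The intended outcome has an appreciable probability that does not depend on $d$. Here and below, the expected duration has a hyperreal bound independent of $\theta$. We can therefore truncate at a hyperfinite time, at an infinitesimal cost.

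\emph{Schedules.} For rays and sweeps we construct an internal sequence with $z^0=y$ and $z^{i+1}=z^i+\one_{G_i}$. Each $h_i$ will be a circulation on $B$ that sends mass at least $1/\gamma$ across each split and satisfies $h_i(r)\ge2^{z^i_r}/\gamma$ for $r\in G_i$. The total mass leaving $B$, summed over all $i$, will be infinitesimal.

In step $i$ we play in proportion to $h_i$, and do the following for each $r\in G_i$ in turn. Take a choice $\alpha$ of row $r$ with $h_i(\alpha)$ maximal, and mark each use of $\alpha$ independently with probability $2^{-z^i_r}$. Wait for a mark, and then wait for a visit to $q$.

Any two states of $B$ are joined by a path of transitions whose masses have a standard positive lower bound. The marked uses of $\alpha$ have such a bound too. By Lemma~\ref{lem:balance}, the expected counts of the step are at most a standard multiple of $h_i$, depending only on $c$ and $\gamma$. In particular, the play leaves $B$ through a seen edge with infinitesimal probability.

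Take $d'\ge d$, and suppose that $\theta$ lies in $\Theta_{c,d'}(w,z^i)$ but not in $\Theta_{c,d'}(w,z^{i+1})$. Then some unseen edge of a row $r\in G_i$ has probability greater than $d'2^{-z^i_r-1}$. The mark for $r$ comes before this edge with probability at most $2/d'$. Thus, except with probability $2/d'$, every vector $z^i$ that is reached satisfies $\theta\in\Theta_{c,d'}(w,z^i)$. This proves the claim with $z^L$ in place of $y'$.

\emph{Rays.} Replace $g$ by a circulation within a standard factor of it, and take $h_i=2^ig$ and $G_i=G$. The first sum in (\ref{eq:sums}) is geometric. The numbers $h_i(\alpha)\rho(\alpha,z^i)2^{-z^i_r}$ form an internal set of infinitesimals, so they have an infinitesimal bound $\delta$. The second sum is therefore at most a standard multiple of
\begin{equation}\label{eq:geo}
2^j\sum_{\ell\ge0}\min(\delta,2^{-\ell})=o(2^j).
\end{equation}
The masses leaving $B$ form a geometric series whose largest term is infinitesimal.

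\emph{Sweeps.} Fix an infinite hyperinteger $M$. We construct steps until $z_{r_0}\ge y^+_{r_0}-M$. At a hyperinteger vector $z$ of the box $[y,y^+]$ with $z_{r_0}<y^+_{r_0}-M$, consider the pairs of a circulation $g$ on $B$ and a row $r$ such that:
\begin{itemize}
\item $z_r<y^+_r$, $g(r)=2^{z_r}$, and $g(r')\le2^{z_{r'}}$ for all $r'$;
\item the mass across each split is at least $2^{t/2K}$, where $t=|z_r-a_r|$.
\end{itemize}
The \emph{error} of a pair is the mass leaving $B$ plus $\sum_\alpha g(\alpha)\rho(\alpha,z)2^{-z_{r(\alpha)}}$.

Normalising the loop provided by the sweep gives a pair with infinitesimal error. Indeed, $t$ is infinite for each tight row, so passing from $K$ to $2K$ absorbs all finite factors. Select internally a pair of least error at each $z$. The selected errors have an infinitesimal bound $\delta$.

The circulations on $B$ form a polyhedral cone with at most $n_0$ extreme rays, for a standard $n_0$. Choose $g'\le g$ on an extreme ray with $g'(r)\ge2^{z_r}/n_0$. The step at $z$ uses
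\[
h=g'+2^{-t/2K}g,\qquad G_i=\{r\}.
\]
It sends mass at least $1$ across each split, and $h(r)\ge2^{z_r}/n_0$. The vectors stay in the box, so the construction terminates.

For each row, a given value of $t$ occurs in at most two of the steps that raise it. So the factors $2^{-t/2K}$ have a sum bounded in terms of $K$ and $|R|$. The second summands of the $h_i$ therefore satisfy (\ref{eq:sums}) and send infinitesimal total mass out of $B$.

Divide the first summands into at most $n_0|R|$ classes, according to the extreme ray and the row raised. Within a class, they are multiples of one vector, by factors that are within $n_0$ of distinct powers of $2$. The estimates for rays, including (\ref{eq:geo}), thus apply to each class. The resulting $\gamma$ depends only on $n_0$, $K$ and $|R|$.

Consequently $d'$ does not depend on $M$. The existence of a strategy as in the claim, for this $d'$ and with row $r_0$ raised to $y^+_{r_0}-M$, is an internal property of $M$. It holds for all infinite $M$, and hence for some finite $M$. Replacing $d'$ by $2^Md'$ completes the proof.
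\qed

\subsubsection{Proof of Lemma~\ref{lem:complete}.}
Suppose that the arena is not solvable at $x$. Take a trap $(C,Z)$ with $x\in Z$ and $C$ minimal. The transfers available at vectors of $Z$ make $C$ strongly connected, since a bottom component would also give a trap. By Lemma~\ref{lem:gamma}(a), being a trap depends only on the type of $p$, $x$ and the parameters of the cuts. We may therefore assume that their span $V$ is spread. Let $u_1,\dots,u_k$ be its basis.

\emph{Generic points.} We call a row $r$:
\begin{itemize}
\item \emph{unbounded} if $Z_r=\Gamma$;
\item \emph{fixed} if $Z_r=\{y\le a_r\}$;
\item \emph{rising in gap $i$} if the sequence $a_r+nu_i$ is cofinal in $Z_r$;
\item \emph{converging in gap $i$} if $a_r-u_{i+1}/n$ is cofinal in $Z_r$, or if $i=0$ and $Z_r=\{y<a_r\}$.
\end{itemize}
Here $a_r\in V$, and we put $a_r=0$ for unbounded rows. A \emph{group} consists of all rows rising in one gap, or of all rows converging in one gap.

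A \emph{generic point} $b$ is obtained by choosing a \emph{scale} $T_G$ in the gap of each group $G$, and a positive level $\Omega$. Within one gap, the rising scale must be $\ll$ the converging scale. All scales and basis elements must be $\ll\Omega$. We put $b_r=a_r+T_G$ for rising rows, $b_r=a_r-T_G$ for converging rows, $b_r=a_r$ for fixed rows, and $b_r=\Omega$ for unbounded rows. Then $b\ge x$.

A $\Sigma$-property with parameters in $V$ that holds at a generic point also holds at some $y\in Z$ with $y_r=a_r$ on fixed rows. To see this, apply Lemma~\ref{lem:gamma}(d) with rising scales $nu_i$, converging scales $u_{i+1}/n$, and a large $\Omega$. We now establish three properties of generic points.

\smallskip
(G1) \emph{No transfer from $C$ at a generic point finishes or leaves $C$.}

Otherwise there would be such a transfer at a vector of $Z$.

\smallskip
(G2) \emph{If a strategy starts in $C$, halts on leaving $C$, and has a flow admissible at a generic point, then no fixed row is tight.}

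Otherwise there is such a flow at some $y\in Z$. Raise $y$ within $Z$ until transfers connecting all of $C$ are available at $y$. The fixed row stays tight. Halt these transfers on leaving $C$, and add their flows to the given one.

Each summand leaves $C$ with infinitesimal mass, because $(C,Z)$ is a trap. Its masses in the two directions of a split differ by at most $1$. Each direction of each split receives appreciable mass from some summand. So the sum is a loop on $C$ at $y$. By (A2) it gives a ray with $s>0$. This ray raises the fixed row above $a_r$, which is a contradiction.

\smallskip
Let $y\le y^+$ differ exactly on a non-empty set $G$ of rows. Say that $B$ \emph{crosses} $[y,y^+]$ if, for some $K$, every $z\in[y,y^+]$ with $z_r<y^+_r$ for all $r\in G$ has an $(a,K)$-wide loop on $B$ whose tight rows lie in $G$.

\smallskip
(G3) \emph{Let $b^-\le b^+$ be generic points that differ only in the scale of one group $G$, and let one of their scales $T^-,T^+$ for $G$ be $\ll$ the other. Then no $B\subseteq C$ crosses $[b^-,b^+]$.}

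We first show that a crossing provides the loops required for a sweep, for some $r_0\in G$. If not, each $r\in G$ has a point $z^r$ in the box, with $z^r_r<y^+_r$, at which the required loop does not exist. The minimum $z$ of these points is below $y^+$ on all of $G$, so it has a wide loop. Take a tight row $r'$ of this loop, and take $r$ with $z^r_{r'}=z_{r'}$. At $z^r$ the loop is still admissible, $r'$ is still tight, and every tight row has the same level as in $z$. So the loop has the required properties at $z^r$, a contradiction.

Now suppose that $B$ crosses $[b^-,b^+]$. For fixed $K$ this is a $\Sigma$-property of the scales. Apply Lemma~\ref{lem:gamma}(d), replacing the scales of the other groups as before and taking $\Omega$ large enough. Let $G$ belong to gap $i$.
\begin{itemize}
\item If $G$ is rising, take $T^-=nu_i$. Take $T^+=u_{i+1}/n^2$ if $i<k$, and any $T^+\gg u_k$ if $i=k$.
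\item If $G$ is converging and $i>0$, take $T^-=u_{i+1}/n$ and $T^+=n^2u_i$.
\item If $G$ is converging and $i=0$, take $T^-=u_1/n$. Every sufficiently small $T^+>0$ is allowed, with the same $K$. Hence $B$ also crosses the box with $T^+=0$.
\end{itemize}
In each case the lower corner of the box lies in $Z$, and the upper corner lies outside $Z_r$ for every $r\in G$. Also $a_r\notin[y_r,y_r^+)$. The resulting sweep leaves the trap, which proves (G3).

\smallskip
\emph{Leaving a generic box.} Take a cautious strategy from a state of $C$. There is a hyperinteger $H$ such that it exits within $H$ steps, except with infinitesimal probability. Choose generic points $b^0\le b^1\le b^2$ with a common $\Omega$ such that $H=o(2^\Omega)$. Choose them so that all their scales, together with $\Omega$ and the basis of $V$, are linearly ordered by $\lll$. In each gap, the three rising scales are to precede the three converging ones.

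Let $\sigma$ be the strategy halted at time $H$, on leaving $C$, or at the box $b^1$, whichever comes first. Its flow is admissible at $b^1$. By (G1), it exits or leaves $C$ with infinitesimal probability. By (G2) and Markov's inequality, a fixed row reaches its bound with infinitesimal probability. Unbounded rows cannot reach their bounds. So there is a group $G$ such that, with appreciable probability, $\sigma$ halts because a row of $G$ reaches its bound.

For a hyperinteger $t$, let $\tau(t)$ be the first time at which some $r\in G$ has been used $2^{a_r\pm t}$ times, or $\infty$ if there is none. The sign is $+$ if $G$ is rising and $-$ if it is converging. Consider intervals $J$ of hyperintegers between the scales of $G$ in $b^0$ and $b^1$. Write $J_{\mathrm{in}}$ for the endpoint that is reached first, and $J_{\mathrm{out}}$ for the other. Call $J$ \emph{long} if $\min J\lll\max J$.

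If $J$ is long and $m\le\min J$, then $J$ contains an internal sequence of $2^{2m}$ consecutive long intervals. Indeed, iterating an increasing primitive recursive function $2^{2t}$ times from $t$ gives a primitive recursive function of $t$. So for each such $\varphi$ there is a sequence of the required length in $J$ with $t_{j+1}>\varphi(t_j)$. Countable saturation gives one sequence for all $\varphi$.

\smallskip
\emph{A minimal passage.} A \emph{passage} consists of a long interval $J$, a set $B\subseteq C$, and a stopping time $\tau'$ no later than the halting time of $\sigma$. Its \emph{window} is the part of the play from $\tau(J_{\mathrm{in}})$ to $\tau'$, and is empty if $\tau'\le\tau(J_{\mathrm{in}})$. We require that:
\begin{itemize}
\item every step in the window starts in $B$;
\item the probability that a step in the window leaves $B$ is infinitesimal;
\item $\tau(J_{\mathrm{out}})\le\tau'$ has appreciable probability.
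\end{itemize}
We have just found a passage with $B=C$. Fix a passage $(J,B,\tau')$ with $|B|$ minimal. It has the following property.

\smallskip
($*$) \emph{Let $\tau''\le\tau'$ be a stopping time, let $J'\subseteq J$ be long, and let $\tau(J'_{\mathrm{out}})\le\tau''$ have appreciable probability. Let $m\le\min J'$ be infinite. Then every split of $B$ is crossed at least $2^m$ times in expectation, counting both directions, in the part of the window before $\tau''$.}

Suppose that this fails for some split. Among $2^{2m}$ consecutive long subintervals of $J'$, there is then one, $J''$, during which the expected number of crossings before $\tau''$ is less than $2^{-m}$. For one side $X$ of the split, it has appreciable probability that the state at time $\tau(J''_{\mathrm{in}})$ is in $X$ and that $\tau(J''_{\mathrm{out}})\le\tau''$. Stop at the earliest of $\tau''$, $\tau(J''_{\mathrm{out}})$, and the first time from $\tau(J''_{\mathrm{in}})$ onwards at which the state is outside $X$. This gives a passage with interval $J''$ and set $X$, contradicting minimality.

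\smallskip
\emph{Extracting wide loops.} Choose scales $T^-,T^+$ so that $J_{\mathrm{in}},T^-,T^+,J_{\mathrm{out}}$ is monotone with respect to $\lll$. Let $b^-$ and $b^+$ be $b^2$ with these scales for $G$. We show that $B$ crosses $[b^-,b^+]$, contradicting (G3).

Let $z\in[b^-,b^+]$, and let $V'$ be spanned by $V$, $b^-$, $b^+$ and $z$. By Lemma~\ref{lem:gamma}(b), we may let $K$ depend on $z$. By Lemma~\ref{lem:gamma}(a), we may assume that $V'$ is spread. Let $\tau''$ be the minimum of $\tau'$ and the first time at which some $r\in G$ has been used $2^{z_r}$ times. Let $g$ give the expected counts in the part of the window before $\tau''$.

The vector $g$ is bounded by the flow of the cautious strategy halted at the box $z$, so it is admissible at $z$. It is supported on $B$ and sends infinitesimal mass out of $B$.

No row outside $G$ is tight. For fixed rows this is (G2). For unbounded rows it follows from $H=o(2^\Omega)$. For the other groups it follows from $b^1_r<b^2_r$.

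Some row of $G$ is tight. The counts of these rows are $o(2^{z_r})$ when the window opens, and with appreciable probability one of them reaches $2^{z_r}$ inside the window.

Among the tight rows, take $r$ with $t=|z_r-a_r|$ maximal. Its count before $\tau''$ is at most $2^{z_r}$ and has expectation $\asymp2^{z_r}$. So, with appreciable probability, this count reaches a standard positive fraction of $2^{z_r}$.

Choose $m\lll t$ in the gap of $V'$ immediately below $t$. This is possible because $V'$ is spread. If $G$ is rising, let $J'$ run from $\max(m,J_{\mathrm{in}})$ up to $t/2$. If $G$ is converging, let $J'$ run from $J_{\mathrm{in}}$ down to $2t$. In both cases ($*$) applies. The masses in the two directions of a split differ by at most $1$, so $g$ is a loop of width at least $m$.

Finally, consider the set of levels $m'$ such that some loop on $B$ at $z$ has the same tight rows as $g$ and width at least $m'$. It is semilinear with parameters in $V'$, and it contains $m$. By Lemma~\ref{lem:gamma}(d) it contains $t/K$ for some $K$. This gives an $(a,K)$-wide loop at $z$ with tight rows in $G$, as required.
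\qed

\subsubsection{Proof of Proposition~\ref{prop:main}.}
We follow the induction in the definition of $\Phi$.

\emph{The arena conditions and part (a).} For $\safe$, conditions (A1) and (A3) follow from the induction hypothesis. For (A2), consider the predicate $\Phi$ for a larger set of seen edges. It suffices to show that, if it holds at a tuple $P$ of levels and $v$ is a $0$--$1$ vector, then it holds at $P+tv$ for all $t$ in some interval $[0,s]$ with $s>0$.

This conclusion is a $\Sigma$-property of $P$, so we may assume that $P$ is spread. By (b) and overspill, $\risk_c\le1/c$ at $P$ for some infinite $c$. Choose $t>0$ such that $2^t=o(c)$ and $t$ is $\lll$ every basis element of the span of $P$. Every instantiation compatible with $P+tv$ lies in the set $\Theta_{c,c}$ for $P$. So the state in question is weakly winning at the spread tuple $P+tv$, and $\Phi$ holds there by (c). Lemma~\ref{lem:gamma}(d) extends this to all sufficiently small $t>0$.

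The exit predicate of $\mathcal{A}_D(\Omega)$ satisfies (A1). By Lemmas~\ref{lem:trap} and~\ref{lem:gamma}(b), so does $\stay$. Together with the induction hypothesis, this gives (A1) for the main arena. Part (a) now follows from Lemmas~\ref{lem:ref}(a) and~\ref{lem:trap}.

\smallskip
\emph{Part (b).} We first show that, if $D$ is accepting and $\stay(D,z)$ holds, then all states of $D$ are winning for $(F,w,z)$. Fix standard $c$ and $\varepsilon$. For $\theta\in\Theta_{c,c}(w,z)$, let $\xi$ be the sum of the probabilities of the unseen edges in rows of $D$.

If $\Omega$ is infinite and $\xi\ge2^{-\Omega/2}$, then outcome (b) of Lemma~\ref{lem:sound} is impossible in $\mathcal{A}_D(\Omega)$. So, for every infinite hyperinteger $\Omega$ and every state of $D$, there is a \emph{round}: a strategy that plays in $D$ for a hyperfinitely bounded time, unless an unseen edge occurs, and that has two properties for all such $\theta$.
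\begin{itemize}
\item The probability that an unseen edge occurs and the play is lost is at most $\varepsilon$.
\item If $\xi\ge2^{-\Omega/2}$, the probability that no unseen edge occurs is at most $\varepsilon$.
\end{itemize}
These properties are internal, so rounds can be selected internally.

Play rounds with infinite parameters $\Omega_1,\Omega_2,\dots$, and follow each round by $|Q|$ uniformly random choices of $D$. Let $L_j$ bound the total duration of the first $j$ rounds and their random steps. Choose $\Omega_{j+1}$ so that $2^{-\Omega_{j+1}/2}\le\varepsilon/L_j$. There are three cases.
\begin{itemize}
\item If $\xi=0$, then $F\cap E_r$ is valid for every row of $D$, so $D$ satisfies the parity condition. Almost surely all its states are visited infinitely often, and the play is won.
\item If $\xi\ge2^{-\Omega_1/2}$, the properties of the first round bound the probability of losing by $2\varepsilon$.
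\item Otherwise $\xi$ is a positive infinitesimal. Let $j$ be least with $L_j\xi>\varepsilon$. An unseen edge occurs before round $j$ with probability at most $\varepsilon$, and in the random steps after it with infinitesimal probability. Round $j$ contributes at most $\varepsilon$ to the probability of losing. Round $j+1$ and the rest of the play contribute at most $2\varepsilon$.
\end{itemize}
Hence $\risk_c\le5\varepsilon$, as required.

With the induction hypothesis, this shows that every exit of the main arena other than $\new$ that is good at $z$ has a winning continuation for $(F,w,z)$. Attach these continuations to the strategy of Lemma~\ref{lem:sound}, one for each exit, source state and named vector. This proves (b), which is trivial if there is no compatible instantiation.

\smallskip
\emph{Part (c).} We may assume that a compatible instantiation exists. Let $\sigma$ be weakly winning from $q\in A$, and run it in the reference MDP until it exits. We use two consequences of Lemma~\ref{lem:ref}(c), for vectors $z\ge x$.

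(i) Consider an internal set of histories, none a prefix of another, that stay within the box $z$, end in a common state $q'$, and have appreciable total probability. Mix the continuations of $\sigma$ after these histories in proportion to their reference probabilities. Then the mixture is weakly winning from $q'$ for $(F,w,z)$. Indeed, if it lost with appreciable probability under a canonical compatible $\theta$, then so would $\sigma$.

(ii) Let $(w,z)$ be spread, and suppose that $\sigma$, halted at the box $z$, uses $\alpha$ an expected number of times that is $\asymp2^{z_{r(\alpha)}}$. Then $\safe(\alpha,z)$.

To see this, take an unseen edge $e$ of row $r(\alpha)$. Consider the histories $h\alpha$ within the box, and mix the continuations of $\sigma$ after $h\alpha e$ in proportion to the reference probabilities of $h\alpha$. Let $\theta$ be canonical and compatible with the knowledge state in (A3), so that $\theta_e\asymp2^{-z_{r(\alpha)}}$. Under $\theta$, the disjoint events $h\alpha e$ have probabilities at least a standard positive multiple of the mixing weights. So the mixture is weakly winning, and the induction hypothesis applies.

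\smallskip
Choose a positive level $\Omega_0$ that is $\gg$ all positive $w_e$. We apply the end component theorem and L\'evy's zero--one law, by transfer. They give a hyperinteger $H$, and an end component $D(h)$ for each history $h$ of length $H$ where one is needed, such that the following holds except with infinitesimal probability. Either the play exits by time $H$, or:
\begin{itemize}
\item from time $H$ onwards it uses exactly the choices of $D(h)$, each infinitely often;
\item before time $H$ it has used each of these choices at least $2^{\Omega_0}$ times.
\end{itemize}

Suppose that a non-accepting $D$ equals $D(h)$ with appreciable probability. Each use of a forced row exits with probability at least $\frac12$. So the event stays appreciable if we allow only some standard number of such uses. Take $z\ge x$ that is zero on forced rows and satisfies $H=O(2^{z_r})$ on the others. By Lemma~\ref{lem:ref}(b), some canonical $\theta$ compatible with $(F,w,z)$ agrees with the reference MDP on the rows of $D$. By Lemma~\ref{lem:ref}(c), with appreciable probability under $\theta$ the choices used infinitely often are exactly those of $D$. Such plays are lost, which is a contradiction.

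Now modify $\sigma$ at time $H$: it takes the stop choice to $o_{D(h)}$ if that is available, and halts otherwise. It then exits except with infinitesimal probability. We show that it is cautious at $x$. Let $z\ge x$ with $(w,x,z)$ spread. The condition on choices is (ii), so it remains to consider exits that are reached within the box $z$ with appreciable probability.

If such an exit is a state $q'\notin A$, then $q'$ is weakly winning for $(F,w,z)$ by (i). So are the states of $A$, because $z\ge x$. By the induction hypothesis, the exit is good at $z$.

If the exit is $o_D$, then $z_r\ge\Omega_0$ for all rows of $D$. By (i), there is a strategy $\sigma'$ from a state $q'$ of $D$ that is weakly winning for $(F,w,z)$. Except with infinitesimal reference probability, it uses exactly the choices of $D$, each infinitely often. We must show that $\mathcal{A}_D(\Omega)$ is solvable at $z$ for each $\Omega$. By Lemma~\ref{lem:gamma}(a), we may assume that $(w,\Omega,z)$ is spread.

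From any state of $D$, walk at random in $D$ until $q'$ is reached. The expected duration of this walk is $o(2^{\Omega_0})$. Then follow $\sigma'$, halting if it selects a choice outside $D$. Take the stop choice once every row of $D$ has been used $2^\Omega$ times.

This strategy is cautious at $z$. It exits except with infinitesimal probability. The walk adds only $o(2^{z_r})$ to the count of each row $r$, and (ii) applies to $\sigma'$. Moreover, the exit can be reached within a box $z'$ only if $z'_r\ge\Omega$ for all rows of $D$. Lemma~\ref{lem:complete} therefore gives $\stay(D,z)$, so $o_D$ is good at $z$.

Every state of the main arena thus has a strategy that is cautious at $x$. A second application of Lemma~\ref{lem:complete} gives $\Phi(F,A,w,x)$.
\qed

\subsection{Proof from Section~\ref{sec:quant}}

\subsubsection{Proof of Theorem~\ref{thm:undec}.}
It is undecidable whether a Turing machine has an infinite run from some configuration with arbitrary tape contents \cite{Hoo66}. By compactness, it has one if and only if it has arbitrarily long runs.

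We use the usual affine encoding (see \cite{BBKPT01}). With symbols $0,\dots,k-1$, encode a half-tape $a_1a_2\cdots$ as $\sum_i2a_i(2k)^{-i}$. Half-tapes that start with $a$ are encoded in $I_a=[\frac{2a}{2k},\frac{2a+1}{2k}]$, and these intervals are disjoint. A machine step is a rational affine map on a box $\{i\}\times I_a\times I_b$, where $i$ is the control state. Let $X$ be the union of the graphs of these maps.

Any number in $[0,1]$ can be decoded by reading symbols for as long as possible and padding with $0$. Under this decoding, a step of $X$ gives a step of the machine. Hence it is undecidable whether the compact relation $X$ has arbitrarily long chains. We rescale so that $X\subseteq[\frac14,\frac34]^3\times[\frac14,\frac34]^3$.

\emph{The model.} The interval MDP has a central state from which the controller can toss a coin or announce a sign, returning to the centre each time. One coin is fair. The others have biases in $[\frac14,\frac34]$: two triples $x$ and $y$, a bias $t$, and some slack variables. Put $s=4t-2$.

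Let $\Psi\ge0$ be a rational polynomial in the biases whose zero set, after the slack variables are projected away, is
\[
\{s=-1,\ y=x\}\ \cup\ \{s=1,\ (x,y)\in X\}.
\]
This set is a finite union of polytopes, so a product of sums of squares will do.

The automaton enforces the following protocol and rejects any deviation. A fair toss selects $x$ or $y$. The controller tosses the three selected coins as often as it likes, and then announces $\beta\in\{-1,1\}$. The automaton then accepts with probability $\frac12+\kappa(\beta s+\Psi)$, for a fixed rational $\kappa>0$.

The last step is a standard construction (see \cite{WJPK19}). Fair tosses select each monomial of $\beta s+\Psi$ with probability $2\kappa$ times the absolute value of its coefficient. The coins of that monomial are tossed, and if all show heads, the sign of the coefficient decides acceptance. In every other case a fair toss decides.

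We may assume that the controller always announces, since it loses otherwise. Let $f(x)$ and $g(y)$ be the expectations of $\beta$ in the two branches. The probability of acceptance is
\[
\tfrac12+\kappa\bigl(\tfrac{s}{2}(f(x)+g(y))+\Psi\bigr).
\]

\emph{Unbounded chains.} Let $x_0,\dots,x_n$ be a chain. Consider the $2n$ zeros of $\Psi$ with $(x,y,s)=(x_{i-1},x_i,1)$ or $(x_i,x_i,-1)$, for $1\le i\le n$. The terms $\frac s2(f(x)+g(y))$ sum to $\frac12(f(x_0)-f(x_n))\le1$. So one of these instantiations gives at most $\frac12+\frac{\kappa}{2n}$. If chains are arbitrarily long, then $\val\le\frac12$.

\emph{Bounded chains.} Suppose that there is no chain with $N$ steps. By compactness there is $\delta>0$ such that every sequence of $N$ steps in the cube contains a pair at distance at least $\delta$ from $X$. Define
\[
U(x)=\sup\sum_{i=1}^n\Bigl(1-\tfrac N\delta\,\mathrm{dist}\bigl((x_{i-1},x_i),X\bigr)\Bigr),
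\]
where the supremum is over finite sequences in the cube with $x_0=x$. Then $0\le U\le N$, the function $U$ is Lipschitz, and $U(x)\ge U(y)+1$ for $(x,y)\in X$.

Thus $\Delta=\frac s2(U(x)-U(y)-\frac12)$ is at least $\frac14$ on the zero set of $\Psi$. By compactness, $\lambda\Delta+\Psi$ has a positive minimum for all sufficiently small $\lambda>0$. Using empirical frequencies, the controller can make $f$ and $g$ uniformly as close as desired to $\lambda U$ and $-\lambda(U+\frac12)$. Hence $\val>\frac12$.
\qed

\end{document}
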